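\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\AR}{\mathcal{AR}}
\newcommand{\p}{\bm{p}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}

\title{The Decision Time of Spike-Based Winner-Take-All:\\ Sharp Limits and Instance-Optimal Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-Winner-Take-All (WTA) circuit receives $n$ Bernoulli spike trains and must single out the $k$ with the highest rates, with error probability at most $\delta$. Su, Chang and Lynch found the necessary decision time up to a constant factor for fixed $\delta$. They left open the optimal dependence on $\delta$ and the case of correlated inputs.

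We determine the optimal decision time up to an \emph{additive} term, for every rate assignment and every $\delta$. If $p$ and $q$ are the $k$-th and $(k+1)$-st largest rates and $\delta\le 1/2$, this term is
\[
O\Big(\frac1q+\frac1{p-q}+\frac1{1-p}\Big),
\]
with an absolute constant. We then build a circuit of threshold neurons with $5n$ synapses that meets the limit to the same accuracy without knowing the rates or $\delta$. We also give the sharp leading term of the minimax decision time, both for independent and for arbitrarily correlated spike trains. The same circuit attains both, and correlations cost asymptotically at most a factor of two.
\end{abstract}

\section{Introduction}

A neural population that chooses among alternatives has only noisy spike trains to go on. Waiting makes the choice more reliable, so there is a tradeoff between speed and accuracy. Winner-Take-All (WTA), the selection of the few most active neurons in a pool, is a standard abstraction of such a choice \cite{Maa00,KCF17}.

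Su, Chang and Lynch \cite{SCL19} studied this tradeoff for $n$ independent Bernoulli spike trains with rates in a finite set $\R\subseteq[c,C]\subset(0,1)$. They showed that selecting the $k$ highest rates with error probability below $\delta$ takes at least
\[
\big((1-\delta)\log(k(n-k)+1)-1\big)T_\R
\]
time slots, where $T_\R$ measures the difficulty of telling two rates apart. Their main theorem gives a circuit, tuned to $\R$ and $\delta$, that decides by time
\[
m^*=\frac{8C^2(1-c)}{c^2(1-C)}\Big(\log\frac3\delta+\log k(n-k)\Big)T_\R .
\]
The two bounds differ by a factor of at least $8$. The factor exceeds $800$ when rates range from 5 to 50\,Hz, and it is unbounded as $\delta\to0$.

In this paper we close the gap, in three steps.

First, we determine the optimal decision time of each individual rate assignment up to an additive term (Theorem~\ref{thm:additive}). The answer is expressed through a one-dimensional Gaussian integral. For $\delta\le1/2$ the additive term does not depend on $n$, $k$ or $\delta$. In the setting of \cite{SCL19} it is $O(\sqrt{T_\R})$, whereas the decision time itself is of order $T_\R\log(k(n-k)/\delta)$.

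Second, we give the leading term of the minimax decision time in closed form, with its exact constant (Theorem~\ref{thm:closed}). This answers the question in \cite[Section 6.3]{SCL19} about the scaling in $\delta$. The theorem also covers arbitrary correlations between the inputs, another question raised there.

Third, we construct a circuit that attains all of these limits (Theorem~\ref{thm:circuit}). A single inhibitory neuron tracks the $(k+1)$-st largest spike count, and an output spikes when its own count is slightly above the tracked level. No weight or threshold depends on the rates or on $\delta$. Yet on every instance, the circuit is only an additive term slower than the best decision rule that knows the rates up to their order. A latched version stays silent until a deadline and then holds its decision. It has all three properties in the main theorem of \cite{SCL19}, with $m^*$ replaced by the optimal time plus the additive term.

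It is classical that choosing the $k$ largest counts is optimal \cite{BG52,Eat67}, and we use the binomial inequalities of \cite{AD84,ZS13}. The main new step is Lemma~\ref{lm:margin}. It shows that a constant margin between the counts of winners and losers costs only a bounded delay and no loss of accuracy, however large $n$ and however small $\delta$ may be. Section~\ref{sec:compare} discusses earlier work further.

\section{Computational Model: Networks of Spiking Neurons}

\subsection{Network Structure}

We use the model of \cite{SCL19}. A network has input neurons $u_1,\dots,u_n$, output neurons $v_1,\dots,v_n$, and any number of hidden neurons. A synapse from $\nu'$ to $\nu$ has a weight $\mathsf w(\nu',\nu)$. No synapse enters an input neuron.

\subsection{Network State}

Time is divided into slots $t=1,2,\dots$ of $1$\,ms. The bit $S_t(\nu)$ records whether $\nu$ spikes in slot $t$, and $S_0(\nu)=0$. The charge of a non-input neuron is $V_t(\nu)=\sum_{\nu'}\mathsf w(\nu',\nu)S_t(\nu')$, with $V_t(\nu)=0$ for $t\le0$. In general, for $t\ge1$, $S_t(\nu)$ may be any random function of the neuron's recent charges and spikes.

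Our lower bounds allow all such functions. Our circuits use only \emph{threshold neurons}, each specified by a window $m_\nu$ and a bias $b_\nu$:
\begin{equation}\label{eq:neuron}
S_{t+1}(\nu)=1\iff\sum_{r=t-m_\nu+1}^{t}V_r(\nu)\ge b_\nu\qquad(t\ge0).
\end{equation}
An infinite window simply means that the neuron keeps a running sum.

\section{Decision Accuracy and Decision Time}

\subsection{Random Input Spike Trains}

Fix $1\le k\le n-1$ and put $\ell=n-k$. The spike train of $u_i$ is a Bernoulli process with rate $p_i\in(0,1)$. The trains are independent unless we say otherwise. An assignment $\p=(p_1,\dots,p_n)$ is \emph{admissible} if its $k$-th largest entry $p$ exceeds its $(k+1)$-st largest entry $q$. The set of \emph{winners} is $W=\{i:p_i\ge p\}$, and the other indices are \emph{losers}. We write $\p_{p,q}$ for an assignment with $k$ entries $p$ and $\ell$ entries $q$. The spike counts and their gap are
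\[
N_i(t)=\sum_{r=1}^tS_r(u_i),\qquad G_t=\min_{i\in W}N_i(t)-\max_{j\notin W}N_j(t).
\]

Let $\R\subseteq[c,C]\subset(0,1)$ be a finite set of at least two rates, and let $\AR$ be the set of admissible assignments in $\R^n$. Let $\Delta_\R$ be the smallest distance between two rates of $\R$, and put $\eta=\min\{c,1-C\}$. With natural logarithms, set
\[
d(x\|r)=x\ln\frac xr+(1-x)\ln\frac{1-x}{1-r},\qquad
T_\R=\max_{q<p\in\R}\frac1{d(p\|q)+d(q\|p)}.
\]
The definition in \cite{SCL19} uses base 2, which only rescales $T_\R$. We also write $\lambda(x)=\ln\frac x{1-x}$. Since $d(p\|q)+d(q\|p)=(p-q)(\lambda(p)-\lambda(q))\le(p-q)^2/(q(1-p))$, we have
\begin{equation}\label{eq:TR}
\Delta_\R^{-2}\le\frac{T_\R}{c(1-C)}.
\end{equation}

\subsection{Performance Metrics}

A \emph{rule with horizon $T$} is a possibly random guess of $W$ based on the first $T$ slots of all inputs. Any circuit that declares its winners by time $T$ defines such a rule. We consider the least horizon at which some rule has error probability at most $\delta$ in each of three senses:
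\begin{itemize}
\item $T^*(\p,\delta)$: under every permutation of $\p$. The rule may know the rates, but not which input has which rate.
\item $T^*_\R(\delta)$: under every $\p\in\AR$. This is the minimax metric of \cite{SCL19}.
\item $T^{\cor}_\R(\delta)$: under every $\p\in\AR$ and every joint law in which the $i$-th train, taken alone, is a Bernoulli process with rate $p_i$.
\end{itemize}

\section{Information-Theoretic Limits on Decision Time}

We begin with the classical optimality of the largest counts \cite{BG52,Eat67}. Appendix~\ref{app:prelim} includes a proof.

\begin{lemma}\label{lm:bayes}
Every rule with horizon $t$ errs with probability at least $\prob{G_t<0}$ under some permutation of $\p$.
\end{lemma}

To turn this into a decision time, we replace the counts by smooth curves. For $r\in(0,1)$, let
\[
\zeta_r(x)=\operatorname{sgn}(x-r)\sqrt{2\,d(x\|r)}\qquad(0\le x\le1).
\]
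This is increasing in $x$ and decreasing in $r$. Let $\xi_r:\mathbb R\to[0,1]$ be its inverse, extended by $0$ on the left and by $1$ on the right. For independent standard normal variables $Z_1,\dots,Z_n$ and real $t>0$, define
\[
y_i(t)=t\,\xi_{p_i}\big(Z_i/\sqrt t\big),\qquad
g(t)=\min_{i\in W}y_i(t)-\max_{j\notin W}y_j(t),\qquad Q(t)=\prob{g(t)>0}.
\]
Explicitly, with $\Phi$ the standard normal distribution function,
\[
Q(t)=\int_{[0,1)}\prod_{i\in W}\Phi\big(-\sqrt t\,\zeta_{p_i}(x)\big)\;
\mathrm d\Big[\prod_{j\notin W}\Phi\big(\sqrt t\,\zeta_{p_j}(x)\big)\Big],
\]
where the integrator is taken to vanish for $x<0$. Since $Q(t)\to1$, the quantity
\[
\Theta(\p,\delta)=\sup\{t>0:Q(t)<1-\delta\}\qquad(\sup\emptyset=0)
\]
is finite. The additive terms are
\[
\kappa=\frac{\log_2\frac2{1-\delta}}{\min\{q,\,p-q,\,1-p\}},\qquad
\kappa_\R=\frac{\log_2\frac2{1-\delta}}{\min\{\eta,\Delta_\R\}}.
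\]
Their numerator is at most $2$ when $\delta\le1/2$.

\begin{theorem}\label{thm:additive}
There is an absolute constant $K$ such that, for all $n$ and $k$, all $\delta\in(0,1)$, all admissible $\p$ and all $\R$,
\[
\big|T^*(\p,\delta)-\Theta(\p,\delta)\big|\le K\kappa,\qquad
\Big|T^*_\R(\delta)-\max_{q<p\in\R}\Theta(\p_{p,q},\delta)\Big|\le K\kappa_\R .
\]
Moreover, $\prob{G_t\ge4}\ge1-\delta$ for every integer $t\ge\Theta(\p,\delta)+K\kappa$.
\end{theorem}

Theorem~\ref{thm:additive} is proved in Appendix~\ref{app:additive}.

We next give the leading term in closed form. For $A,B\ge0$, not both zero, there is a unique pair $t>0$, $x\in[q,p]$ with
\[
t\,d(x\|p)=A,\qquad t\,d(x\|q)=B.
\]
Denote this $t$ by $\Lambda_{p,q}(A,B)$. It equals $\inf_{q<x<p}\max\{A/d(x\|p),\,B/d(x\|q)\}$, so it is nondecreasing in $A$ and $B$ and homogeneous of degree one. Put $D=\ln(1/\delta)$, $L=\ln(k\ell/\delta)$, and
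\begin{align*}
\Gamma_\R&=\max_{q<p\in\R}\ \max_{0\le\omega\le1}\Lambda_{p,q}\big(\ln k+\omega D,\ \ln\ell+(1-\omega)D\big),\\
\Gamma^{\cor}_\R&=\max_{q<p\in\R}\Lambda_{p,q}\big(\ln k+D,\ \ln\ell+D\big).
\end{align*}
The two formulas differ in how an error arises. Independent winners and losers must share the exponent $D$ of an unlikely event. Correlated ones can both deviate on the same event.

\begin{theorem}\label{thm:closed}
For all $n$, $k$, $\R$ and $\delta\le1/3$,
\[
T^*_\R(\delta)=\big(1+O(L^{-1/2})\big)\Gamma_\R,\qquad
T^{\cor}_\R(\delta)=\big(1+O(L^{-1/2})\big)\Gamma^{\cor}_\R .
\]
Furthermore,
\[
LT_\R\le\Gamma_\R\le\frac{LT_\R}{c(1-C)},\qquad
1\le\frac{\Gamma^{\cor}_\R}{\Gamma_\R}\le\min\big\{2,\ 1+O(\sqrt{D/L})\big\}.
\]
The implied constants depend only on $c$ and $C$.
\end{theorem}

Theorem~\ref{thm:closed} is proved in Appendix~\ref{app:closed}.

\begin{remark}[Dependence on $\delta$]\label{rmk:delta}
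The minimum over $x$ of $d(x\|p)+d(x\|q)$ is $-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$. Hence, as $\delta\to0$ with everything else fixed,
\[
T^*_\R(\delta)\sim\max_{q<p\in\R}\frac{\ln(1/\delta)}{-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)}.
\]
Now let $\R=\{q,p\}$, and let both rates tend to a common point of $(0,1)$. The quadratic approximation of $d$ gives $\Lambda_{p,q}(A,B)\sim2(\sqrt A+\sqrt B)^2T_\R$. For $k\le\ell$ this yields
\[
\frac{\Gamma_\R}{T_\R}\to
\begin{cases}
2\big(\sqrt{\ln(k/\delta)}+\sqrt{\ln\ell}\big)^2,&\delta\ge k/\ell,\\
4\ln(k\ell/\delta),&\delta\le k/\ell,
\end{cases}
\qquad
\frac{\Gamma^{\cor}_\R}{T_\R}\to2\big(\sqrt{\ln(k/\delta)}+\sqrt{\ln(\ell/\delta)}\big)^2 .
\]
Letting $\delta\to0$ shows that the factor $2$ in Theorem~\ref{thm:closed} cannot be lowered.
\end{remark}

In the sparse regime, Theorem~\ref{thm:additive} identifies every term that grows with $n$.

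\begin{corollary}\label{cor:sparse}
Fix $k$, $\delta\in(0,1)$ and $q<p$. Put $I=d(p\|q)$, $\sigma=\sqrt{p(1-p)}\,(\lambda(p)-\lambda(q))$ and $z=\Phi^{-1}\big((1-\delta)^{1/k}\big)$. As $n\to\infty$,
\[
T^*(\p_{p,q},\delta)=\frac{\ln n}{I}+\frac{z\sigma\sqrt{\ln n}}{I^{3/2}}-\frac{\ln\ln n}{2I}+O(1).
\]
For fixed $\R$, the time $T^*_\R(\delta)$ is the maximum of these expressions over $q<p\in\R$, up to $O(1)$.
\end{corollary}

Corollary~\ref{cor:sparse} is proved in Appendix~\ref{app:sparse}.

\section{Instance-Optimal WTA Circuits}

\subsection{Circuit Design}

\subsubsection{Network structure and activation functions}

The \emph{tracking circuit} has hidden neurons $h_1,\dots,h_n$ and one inhibitor $h_0$. All non-input neurons follow \eqref{eq:neuron}.
\begin{itemize}
\item For $i\ge1$, $h_i$ receives weight $1$ from $u_i$ and weight $-1$ from $h_0$. It has window $m$ and bias $1$.
\item The inhibitor $h_0$ receives weight $1$ from each of $h_1,\dots,h_n$. It has window $1$ and bias $k+1$.
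\item The output $v_i$ receives weight $1$ from $u_i$ and weight $-1$ from $h_0$. It has window $m$ and bias $3$.
\end{itemize}
There are $5n$ synapses. The window $m$ only has to cover the period of interest, and may be infinite.

\begin{lemma}\label{lm:track}
For any input and any $t\le m$, at most $k$ outputs spike at time $t+1$. If $G_t\ge4$, the outputs that spike at time $t+1$ are exactly the winners.
\end{lemma}

Lemma~\ref{lm:track} is proved in Appendix~\ref{app:circuit}.

\subsubsection{Declaring and holding a decision}

In \cite{SCL19}, the first $k$ outputs to spike together are declared the winners. To follow this convention with a deadline $T$, take $m=T$ and turn the outputs above into hidden neurons $v'_i$. Then add the following neurons.
\begin{itemize}
\item A pacemaker $o_1$ has no inputs and bias $0$, so it spikes in every slot $t\ge1$.
\item A neuron $o_2$ receives weight $1$ from $o_1$, and has window $T$ and bias $T$.
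\item A neuron $o_3$ receives weight $1$ from $o_2$, and has window $1$ and bias $1$.
\item The new output $v_i$ receives weight $2$ from itself, $1$ from $v_i'$, $1$ from $o_2$ and $-1$ from $o_3$. It has window $1$ and bias $2$.
\end{itemize}
We call the result the \emph{latched circuit}.

\subsection{Circuit Performance}

\begin{theorem}\label{thm:circuit}
Let $T$ be an integer and let $m\ge T$.
\begin{itemize}
\item[(1)] Let $\p$ be admissible, $\delta\in(0,1)$ and $T\ge\Theta(\p,\delta)+K\kappa$. With probability at least $1-\delta$, the outputs of the tracking circuit that spike at time $T+1$ are exactly the winners.
\item[(2)] Let $\p\in\AR$, $\delta\le1/3$ and $\sqrt T\ge\sqrt{\Gamma_\R}+4/(\eta\Delta_\R)$. With probability at least $1-\delta$, the outputs that spike are exactly the winners at all times from $T+1$ to $m+1$. With $\Gamma_\R^{\cor}$ in place of $\Gamma_\R$, this holds for arbitrarily correlated inputs.
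\item[(3)] Under the hypotheses of (1) or (2), the latched circuit with deadline $T$ behaves as follows with probability at least $1-\delta$. No output spikes before time $T+2$. From then on, every winner spikes in every slot and no loser ever spikes.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:circuit} is proved in Appendix~\ref{app:circuit}.

\begin{remark}[Optimality]
By Theorem~\ref{thm:additive}, part (1) applies whenever $T\ge T^*(\p,\delta)+2K\kappa$. So one circuit is additively optimal for all $\p$ and all $\delta$ at once. Likewise, with a suitable deadline the latched circuit decides by time $T^*_\R(\delta)+2K\kappa_\R+3$ on all of $\AR$. By \eqref{eq:TR} and Theorem~\ref{thm:closed}, the times in part (2) match $T^*_\R(\delta)$ and $T^{\cor}_\R(\delta)$ up to a factor $1+O(L^{-1/2})$.
\end{remark}

\section{Discussion}

\subsection{Comparison to previous work}\label{sec:compare}

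The circuit of \cite{SCL19} is a race to a preset spike count, as is the earlier network of Oster and Liu \cite{OL05}. It has $n^2$ synapses and no hidden neurons. We use $O(n)$ hidden neurons and $O(n)$ synapses, and each neuron is purely excitatory or purely inhibitory. Regulating a population through global inhibition is an old idea \cite{LRMM88}, and \cite{LMP19} analyzes it for spiking networks with fixed inputs. Here it serves to follow an order statistic of random counts.

The statistical problem goes back to Bechhofer \cite{Bec54}, whose integral for normal means is the model for $Q$, and to Sobel and Huyett \cite{SH57} for binomial data. Jacobovic and Zuk \cite{JZ17} give first-order sample sizes for many Gaussian populations at fixed confidence. Work on support recovery \cite{BNST18,GS20,BMNT23} gives minimax selectors and thresholds for exact recovery. In particular, the sum $\Psi$ in Appendix~\ref{app:closed} is the risk of the best separable selector in \cite{BNST18}.

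Some special cases have familiar counterparts. For $k=1$, the two regimes in Remark~\ref{rmk:delta} are those of the reliability function of orthogonal signals \cite{Gal68}. The expansion in Corollary~\ref{cor:sparse} has the shape of those in finite-blocklength coding \cite{PPV10}. Our least favorable correlation makes rare events disjoint, an idea found in \cite{LR76}. We know of no earlier determination of the Bernoulli decision time with an additive error that is uniform in $n$, $k$ and $\delta$. Sequential tests \cite{SF17,LS26} optimize the expected stopping time, which is a different criterion from the deadline used here and in \cite{SCL19}.

\subsection{Potential applications for physiological experiments}

Because the leading constants are exact, the limits can be compared with data without fitting a scale factor. For example, suppose a decision is based on spike trains that fit the model. Then Corollary~\ref{cor:sparse} says that doubling a large pool of distractors raises the shortest possible deadline by about $\ln2/d(p\|q)$ milliseconds on average. Theorem~\ref{thm:closed} says that at fixed accuracy, correlations between the inputs do not change the leading term of the worst-case time.

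\subsection{Limitations and extensions}

We have not optimized $K$, and our proof gives a large value. For numerical work, Lemmas~\ref{lm:bayes} and~\ref{lm:track} can be used directly: no rule guarantees success probability above $\prob{G_t\ge0}$, and the circuit achieves at least $\prob{G_t\ge4}$.

As in \cite{SCL19}, the memory window must be as long as the decision time. The latched circuit also needs a pacemaker and an external reset between trials. The tracking circuit has no pacemaker.

Our least favorable correlation links different time slots. If correlations are confined to single slots, the minimax time lies between $T_\R^*$ and $T_\R^{\cor}$. This fixes its leading term when $\ln(1/\delta)=o(\ln n)$. For smaller $\delta$ we leave it open.

\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Preliminaries}\label{app:prelim}

\paragraph{Binomial inequalities.}
Let $F_r$ be the distribution function of $\mathrm{Bin}(t,r)$, where $t\ge1$. The theorem of Zubkov and Serov \cite{ZS13} gives
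\begin{equation}\label{eq:ZS}
F_r(j-1)\le\Phi\big(\sqrt t\,\zeta_r(j/t)\big)\le F_r(j)
\end{equation}
for $1\le j\le t-1$. The cases $j=0$ and $j=t$ follow from $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$.

For a fixed integer $t$, realize the counts as $N_i(t)=\min\{j:F_{p_i}(j)\ge\Phi(Z_i)\}$. By \eqref{eq:ZS}, for integers $j$, $y_i(t)<j$ implies $N_i(t)\le j$, and $y_i(t)>j$ implies $N_i(t)\ge j$. So in this coupling $|N_i(t)-y_i(t)|\le1$. Consequently,
\begin{equation}\label{eq:couple}
\prob{G_t\le-2}\le1-Q(t),\qquad\prob{G_t\ge4}\ge\prob{g(t)\ge6}.
\end{equation}

\paragraph{Maximal Chernoff bound.}
For a train of rate $r$ and $0<x\le r$,
\begin{equation}\label{eq:ville}
\prob{N(t)\le xt\text{ for some }t\ge T}\le e^{-T d(x\|r)}.
\end{equation}
Indeed, the likelihood ratio of rate $x$ to rate $r$ is a nonnegative martingale of mean one. On this event it reaches $e^{Td(x\|r)}$, so Ville's inequality applies. The symmetric bound holds for upper deviations.

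\begin{proof}[Proof of Lemma~\ref{lm:bayes}]
Give input $i$ the rate $p_{\pi(i)}$, where $\pi$ is a uniform random permutation. The likelihood of $\pi$ is proportional to $\exp\sum_i\lambda(p_{\pi(i)})N_i(t)$.

Let $U$ be a $k$-set, and let $j\in U$ and $i\notin U$ satisfy $N_i(t)\ge N_j(t)$. Exchanging the rates of $i$ and $j$ maps the permutations with winner set $U$ bijectively to those with winner set $U\cup\{i\}\setminus\{j\}$. It does not decrease the likelihood. Hence any set of $k$ largest counts maximizes the posterior probability of being the winner set. This Bayes rule errs whenever $G_t<0$, and the law of $G_t$ does not depend on $\pi$. The worst-case error of any rule is at least the Bayes error.
\end{proof}

\section{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

Throughout this appendix,
\[
\epsilon=\min\{q,p-q,1-p\},\qquad\beta=e^{-11},\qquad
\mathcal I=\{x:\lambda(q)-2\le\lambda(x)\le\lambda(p)+2\}.
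\]
The first lemma is deterministic. It says that once the curves of winners and losers have nearly separated at a level in $\mathcal I$, they move apart at a definite speed.

\begin{lemma}\label{lm:drift}
Let $a>0$, $T\ge a/(\beta\epsilon)$, and $x,x'\in\mathcal I$ with $x'\le x+a/T$. Suppose that $y_i(T)\ge Tx$ for all winners and $y_j(T)\le Tx'$ for all losers. Then $g(t)\ge\beta\epsilon(t-T)-a$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Let $f=\lambda^{-1}$ be the logistic function, and define on $(0,1)^2$
\[
\mu(w,r)=\int_0^1f\big((1-\omega)\lambda(w)+\omega\lambda(r)\big)\,\mathrm d\omega .
\]
This function is smooth, symmetric, and increasing in each variable. For $w\ne r$ it equals $\ln\frac{1-w}{1-r}\big/(\lambda(r)-\lambda(w))$.

\emph{Step 1: we show that}
\begin{equation}\label{eq:speed}
\mu(w,p)-\mu(w',q)\ge\beta\epsilon\qquad\text{whenever }w,w'\in\mathcal I\text{ and }w'\le w+\beta\epsilon .
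\end{equation}
By monotonicity we may assume $w'\ge w$. We may also replace $[q,p]$ by a subinterval $[q',p']$ of length $\epsilon$ that is as close as possible to $w$.

Since $q'\ge\epsilon$ and $1-p'\ge\epsilon$, we have $\lambda(p')-\lambda(q')\le2\ln2$. The point $\lambda(w)$ is within $2$ of $[\lambda(q'),\lambda(p')]$. All points of $\mathcal I$ are at distance at least $e^{-2}\epsilon$ from $0$ and $1$, so $\lambda(w')-\lambda(w)\le2\ln2$. Thus $w,w',q',p'$ lie in an interval $\mathcal J$ such that $\lambda(\mathcal J)$ has length less than $5$.

Because $|(\ln f')'|\le1$, the function $f'$ varies by a factor of at most $e^5$ on $\lambda(\mathcal J)$. Now
\[
\partial_r\mu(w,r)=\int_0^1\omega\,\frac{f'\big((1-\omega)\lambda(w)+\omega\lambda(r)\big)}{f'(\lambda(r))}\,\mathrm d\omega .
\]
By symmetry, both partial derivatives of $\mu$ therefore lie in $[e^{-5}/2,\,e^5/2]$ on $\mathcal J^2$. Hence
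\[
\mu(w,p')-\mu(w',q')\ge\tfrac12e^{-5}\epsilon-\tfrac12e^5\beta\epsilon\ge\beta\epsilon .
\]

\emph{Step 2: comparison of curves.} For $t\ge T$ and $w\in(0,1)$, let $H_{r,w}(t)=t\,\xi_r\big(\zeta_r(w)\sqrt{T/t}\big)$. Then $H_{r,w}(T)=Tw$, and $H_{r,w}(t)/t$ stays between $w$ and $r$. The function $(t,y)\mapsto t\,d(y/t\|r)$ is constant along this curve. Its partial derivatives in $t$ and $y$ are $\ln\frac{1-y/t}{1-r}$ and $\lambda(y/t)-\lambda(r)$. Therefore
\[
H_{r,w}'(t)=\mu\big(H_{r,w}(t)/t,\ r\big),
\]
which also holds when $w=r$. By the comparison theorem for scalar differential equations, $H_{r,w}(t)$ is nondecreasing in $r$.

For a winner, the hypothesis gives $Z_i\ge\sqrt T\zeta_{p_i}(x)$, so $y_i\ge H_{p_i,x}\ge H_{p,x}$ on $[T,\infty)$. Similarly $y_j\le H_{q,x'}$ for a loser. Thus $g\ge H:=H_{p,x}-H_{q,x'}$, and $H(T)\ge-a$.

Both $H_{p,x}(t)/t$ and $H_{q,x'}(t)/t$ remain in $\mathcal I$. Since $a/t\le\beta\epsilon$, \eqref{eq:speed} shows that $H'(t)\ge\beta\epsilon$ whenever $H(t)\ge-a$. So $H$ never falls below $-a$, and it grows at speed at least $\beta\epsilon$.
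\end{proof}

Lemma~\ref{lm:drift} does not apply when the counts meet at a level outside $\mathcal I$. The next proof shows that such outcomes can be excluded without increasing the error probability. Put
\[
s=\Big\lceil\log_2\frac2{1-\delta}\Big\rceil\ge2,\qquad\tau=\frac{6s}{\beta\epsilon}\le12e^{11}\kappa .
\]

\begin{lemma}\label{lm:margin}
Let $T\ge\tau$ be an integer with $\prob{G_T\le-2}\le\delta$. Then, with probability at least $1-\delta$, $g(t)\ge6$ for all $t\ge T+\tau$.
\end{lemma}

\begin{proof}
Use the coupling of Appendix~\ref{app:prelim} at time $T$. Let $A$ be the smallest count of a winner and $B$ the largest count of a loser. These are independent. Define $x_\pm$ by $\lambda(x_-)=\lambda(q)-1$ and $\lambda(x_+)=\lambda(p)+1$. Put $j_-=\lfloor Tx_-\rfloor$ and $j_+=\lceil Tx_+\rceil$. Since $x_\pm\in[\epsilon/3,1-\epsilon/3]$ and $T\ge\tau$,
\begin{equation}\label{eq:near}
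|j-j_\pm|\le3s\quad\Longrightarrow\quad0<j<T\ \text{ and }\ |\lambda(j/T)-\lambda(x_\pm)|\le\tfrac14 .
\end{equation}
Let $\tilde A=\min\{A,j_+\}$ and $\tilde B=\max\{B,j_-\}$, and consider the events
\[
E=\{A\le B-2\},\qquad\tilde E=\{\tilde A\le\tilde B-s-3\}.
\]
By hypothesis $\mathbb P(E)\le\delta$. We claim that $\mathbb P(\tilde E)\le\mathbb P(E)$.

Let $\Omega_-=\{B\le j_-\}$ and $\Omega_+=\{A\ge j_+\}$. Neither $E$ nor $\tilde E$ meets $\Omega_-\cap\Omega_+$. Outside $\Omega_-\cup\Omega_+$, the event $\tilde E$ implies $E$. So it suffices to compare the two events on $\Omega_-$ and on $\Omega_+$. These two cases are exchanged by swapping spikes with silent slots and winners with losers, so we treat only $\Omega_-$.

For $r\ge q$ and $1\le j\le j_-+s$, \eqref{eq:near} gives
\[
\frac{\prob{\mathrm{Bin}(T,r)=j-1}}{\prob{\mathrm{Bin}(T,r)=j}}
=\frac j{T-j+1}\cdot\frac{1-r}r\le e^{\lambda(j/T)-\lambda(q)}\le e^{-3/4}<\frac12 .
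\]
Summing these inequalities,
\begin{equation}\label{eq:half}
F_r(j-1)\le\tfrac12F_r(j)\qquad(r\ge q,\ j\le j_-+s).
\end{equation}
The distribution function of $B$ is a product of distribution functions, one of which is $F_q$. Hence
\[
\prob{B=j_-}\ge\tfrac12\mathbb P(\Omega_-),\qquad
\prob{B<j_-}\le F_q(j_--1)\le2^{-s}\le\tfrac{1-\delta}2 .
\]
Let $\alpha=\prob{A\le j_--2}$. Then $\delta\ge\mathbb P(E)\ge\alpha(1+\delta)/2$, which gives $1-\alpha\ge(1-\delta)/2\ge2^{-s}$. Also $1-\alpha=\prod_{i\in W}(1-F_{p_i}(j_--2))$. A union bound and \eqref{eq:half} now yield
\[
\prob{A\le j_--s-3}\le2^{-s-1}\sum_{i\in W}F_{p_i}(j_--2)
\le2^{-s-1}\ln\frac1{1-\alpha}\le2^{-s-1}\frac{\alpha}{1-\alpha}\le\frac\alpha2 .
\]
Therefore
\[
\mathbb P(\tilde E\cap\Omega_-)=\prob{A\le j_--s-3}\,\mathbb P(\Omega_-)\le\alpha\,\prob{B=j_-}\le\mathbb P(E\cap\Omega_-),
\]
and the claim follows.

Outside $\tilde E$ we have $j_--s-2\le\tilde A\le j_+$ and $j_-\le\tilde B\le j_++s+2$. Put $x=(\tilde A-1)/T$ and $x'=(\tilde B+1)/T$. By \eqref{eq:near} both lie in $\mathcal I$, and $x'-x\le(s+4)/T\le3s/T$. The coupling gives $y_i(T)\ge Tx$ for winners and $y_j(T)\le Tx'$ for losers. Lemma~\ref{lm:drift} with $a=3s$ gives $g(t)\ge6s-3s\ge6$ for all $t\ge T+\tau$.
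\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Write $T^*=T^*(\p,\delta)$ and $\Theta=\Theta(\p,\delta)$.

First take $T=\max\{T^*,\lceil\tau\rceil\}$. Some rule with horizon $T$ has error at most $\delta$, so Lemma~\ref{lm:bayes} gives $\prob{G_T<0}\le\delta$. By Lemma~\ref{lm:margin}, $Q(t)\ge1-\delta$ for all $t\ge T+\tau$. Hence $\Theta\le T^*+2\tau+1$.

Next take $T=\max\{\lfloor\Theta\rfloor+1,\lceil\tau\rceil\}$. Then $Q(T)\ge1-\delta$, so $\prob{G_T\le-2}\le\delta$ by \eqref{eq:couple}. Lemma~\ref{lm:margin} and \eqref{eq:couple} give $\prob{G_t\ge4}\ge1-\delta$ for all integers $t\ge\Theta+2\tau+1$. At such times, choosing the $k$ largest counts succeeds with probability at least $1-\delta$. Hence $T^*\le\Theta+2\tau+2$. The statements about $\p$ follow with $K=25e^{11}$.

For the minimax statement, note that $\kappa\le\kappa_\R$ on $\AR$. The lower bound follows from $T^*_\R(\delta)\ge T^*(\p_{p,q},\delta)$. For the upper bound, $\xi_r$ is nondecreasing in $r$. Lowering all winners to rate $p$ and raising all losers to rate $q$ can thus only decrease $g$, so $\Theta(\p,\delta)\le\Theta(\p_{p,q},\delta)$. Choosing the $k$ largest counts therefore works on all of $\AR$ at every integer time $t\ge\max_{q<p\in\R}\Theta(\p_{p,q},\delta)+24e^{11}\kappa_\R+1$.
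\end{proof}

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Implied constants in this appendix depend only on $c$ and $C$. For $q<p$ in $\R$, write $\Delta=p-q$ and
\[
\varphi(\rho;a,b)=\xi_p(-a/\rho)-\xi_q(b/\rho).
\]

\begin{lemma}\label{lm:perturb}
Let $a_0,b_0\ge0$, not both zero, and let $\gamma=\Lambda_{p,q}(a_0^2/2,b_0^2/2)^{1/2}$. Let $u\ge1$ and $w=2u/(\eta\Delta)$.
\begin{itemize}
\item[(i)] If $a\le a_0+u$, $b\le b_0+u$ and $\rho\ge\gamma+w$, then $\rho^2\varphi(\rho;a,b)\ge4$.
\item[(ii)] If $a\ge a_0-u$, $b\ge b_0-u$ and $2w\le\rho\le\gamma-w$, then $\rho^2\varphi(\rho;a,b)<-1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\neq r$ we have $\zeta_r'(x)=|\lambda(x)-\lambda(r)|/|\zeta_r(x)|$. We use the standard bounds
\[
2(x-r)^2\le d(x\|r)\le(\lambda(x)-\lambda(r))^2/8 .
\]
The upper bound gives $\zeta_r'\ge2$, so $\xi_r$ is $\frac12$-Lipschitz. Changing each of $a$ and $b$ by at most $u$ thus changes $\varphi$ by at most $u/\rho$. The lower bound gives $\zeta_r'(x)\le2/\eta$ for $x,r\in[\eta/2,1-\eta/2]$. So $\xi_p$ and $\xi_q$ have slope at least $\eta/2$ while their values lie in this interval.

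By the definition of $\gamma$, $\xi_p(-a_0/\gamma)=\xi_q(b_0/\gamma)=x_0$ for some $x_0\in[q,p]$. The Lipschitz bound then gives $a_0+b_0\ge2\gamma\Delta$.

(i) Both terms of $\varphi(\rho;a_0,b_0)$ lie in $[q,p]$. Hence
\[
\varphi(\rho;a_0,b_0)\ge\frac\eta2(a_0+b_0)\Big(\frac1\gamma-\frac1\rho\Big)\ge\frac{\eta\Delta(\rho-\gamma)}\rho\ge\frac{2u}\rho .
\]
Since $\varphi$ is nonincreasing in $a$ and $b$, we get $\rho^2\varphi(\rho;a,b)\ge u\rho\ge4$.

(ii) Now $\xi_p(-a_0/\rho)\le x_0\le\xi_q(b_0/\rho)$. If either value is outside $[\eta/2,1-\eta/2]$, then $\varphi(\rho;a_0,b_0)\le-\eta/2\le-2u/\rho$. Otherwise the slope bound gives $\varphi(\rho;a_0,b_0)\le-\eta\Delta(\gamma-\rho)/\rho\le-2u/\rho$. In both cases $\rho^2\varphi(\rho;a,b)\le-u\rho<-1$.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lm:stable}
Let $\p\in\AR$, $\delta\le1/3$, and let $T$ be an integer with $\sqrt T\ge\sqrt{\Gamma_\R}+4/(\eta\Delta_\R)$. With probability at least $1-\delta$, $G_t\ge4$ for all $t\ge T$. With $\Gamma_\R^{\cor}$ in place of $\Gamma_\R$, this holds for arbitrarily correlated inputs.
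\end{lemma}

\begin{proof}
Let $a$ and $b$ be the least nonnegative numbers such that, for all $t\ge T$, all winners $i$ and all losers $j$,
\[
N_i(t)/t\ge\xi_p(-a/\sqrt T),\qquad N_j(t)/t\le\xi_q(b/\sqrt T).
\]
By \eqref{eq:ville} and a union bound, $\prob{a>y}\le ke^{-y^2/2}$ and $\prob{b>y}\le\ell e^{-y^2/2}$ for $y\ge0$. So $X=(a^2/2-\ln k)_+$ and $X'=(b^2/2-\ln\ell)_+$ are each stochastically dominated by a standard exponential variable.

For independent inputs, $X$ and $X'$ are independent. With $D'=(\sqrt D+1)^2$,
\[
\prob{X+X'>D'}\le(1+D')e^{-D'}\le\delta .
\]
Outside this event, there is $\omega\in[0,1]$ with $X\le\omega D'$ and $X'\le(1-\omega)D'$. Put
\begin{equation}\label{eq:ab}
a_0=\sqrt{2(\ln k+\omega D)},\qquad b_0=\sqrt{2(\ln\ell+(1-\omega)D)}.
\end{equation}
The triangle inequality in the plane gives $a\le a_0+2$ and $b\le b_0+2$.

For correlated inputs, a union bound gives $X,X'\le D+\ln2$ with probability at least $1-\delta$. Then $a\le a_0+2$ and $b\le b_0+2$ for
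\begin{equation}\label{eq:abcor}
a_0=\sqrt{2(\ln k+D)},\qquad b_0=\sqrt{2(\ln\ell+D)}.
\end{equation}

In both cases, Lemma~\ref{lm:perturb}(i) with $u=2$ gives $G_t\ge t\,\varphi(\sqrt T;a,b)\ge4$ for all $t\ge T$.
\end{proof}

\subsection{Lower bound for independent inputs}

Since $\Phi(2-y)e^{y^2/2}\to\infty$ as $y\to\infty$, there is an absolute constant $u_0\ge2$ such that
\begin{equation}\label{eq:tail}
\Phi(u_0-y)\ge\min\{0.9,\ 10e^{-y^2/2}\}\qquad(y\ge0).
\end{equation}
From now on, $w=2u_0/(\eta\Delta)$.

Choose $p,q,\omega$ attaining $\Gamma_\R=\gamma^2$, and define $a_0,b_0$ by \eqref{eq:ab}. For the assignment $\p_{p,q}$ we have $g(\rho^2)=\rho^2\varphi(\rho;a,b)$, where $a=\max_{i\in W}(-Z_i)$ and $b=\max_{j\notin W}Z_j$. By \eqref{eq:tail},
\[
\prob{a\ge a_0-u_0}\ge\min\{0.9,\ 1-\exp(-10e^{-\omega D})\}\ge\min\{0.9,\ 2e^{-\omega D}\}.
\]
The same bound holds for $b$, with $1-\omega$ in place of $\omega$. The two events are independent, so both occur with probability at least $\min\{0.81,1.8\delta\}>\delta$.

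If $\gamma\ge3w$, Lemma~\ref{lm:perturb}(ii) now gives $Q((\gamma-w)^2)<1-\delta$. In every case, then, $\sqrt{\Theta(\p_{p,q},\delta)}\ge\gamma-3w$. By Theorem~\ref{thm:additive},
\[
\sqrt{T^*_\R(\delta)}\ge\sqrt{\Gamma_\R}-O(1/\Delta_\R).
\]

\subsection{Lower bound for correlated inputs}

Choose $p,q$ attaining $\Gamma^{\cor}_\R=\gamma^2$, and define $a_0,b_0$ by \eqref{eq:abcor}. Let $T=\max\{T_\R^{\cor}(\delta),\lceil4w^2\rceil\}$. Let $P_p$ and $P_q$ be the laws of Bernoulli trains of length $T$ with rates $p$ and $q$. Put
\[
\Psi=\sum_{\bm s\in\{0,1\}^T}\min\{kP_p(\bm s),\ell P_q(\bm s)\},\qquad
P_0=\frac{\min\{kP_p,\ell P_q\}}\Psi,\qquad\psi=\min\{1,\Psi\}.
\]
Then $\psi P_0/k\le P_p$ and $\psi P_0/\ell\le P_q$. So there are laws $P_p'$ and $P_q'$ with
\[
P_p=\frac\psi kP_0+\Big(1-\frac\psi k\Big)P'_p,\qquad
P_q=\frac\psi\ell P_0+\Big(1-\frac\psi\ell\Big)P'_q .
\]

Given $W$, generate the inputs as follows. With probability $\psi$, mark one uniformly chosen winner and one uniformly chosen loser. Otherwise mark nobody. Then draw the trains independently: marked inputs from $P_0$, unmarked winners from $P_p'$, and unmarked losers from $P_q'$. Every train has the required marginal law. After slot $T$, continue the trains independently.

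Let $W$ be uniform. Suppose that a pair is marked, and reveal the unordered pair together with the status of all other inputs. The two marked inputs are still equally likely to be the winner. So every rule with horizon $T$ has average error at least $\psi/2$. By the choice of $T$ we have $\psi\le2\delta<1$, and hence $\Psi\le2\delta$.

The ratio $P_p/P_q$ increases with the number of spikes. Hence
\[
\Psi=kF_p(j-1)+\ell\big(1-F_q(j-1)\big)
\]
for some integer $j$, and $\Psi<1$ forces $1\le j\le T$. By \eqref{eq:ZS} and \eqref{eq:tail},
\[
\Phi\Big(\sqrt T\zeta_p\big(\tfrac{j-1}T\big)\Big)\le\frac{2\delta}k\le\Phi(u_0-a_0),\qquad
\Phi\Big(-\sqrt T\zeta_q\big(\tfrac jT\big)\Big)\le\frac{2\delta}\ell\le\Phi(u_0-b_0).
\]
Applying $\xi_p$ and $\xi_q$ gives $T\varphi(\sqrt T;a_0-u_0,b_0-u_0)\ge(j-1)-j=-1$. Since $\sqrt T\ge2w$, Lemma~\ref{lm:perturb}(ii) implies $\sqrt T>\gamma-w$. Therefore
\[
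\sqrt{T^{\cor}_\R(\delta)}\ge\sqrt{\Gamma^{\cor}_\R}-O(1/\Delta_\R).
\]

\subsection{Conclusion of the proof}

We have $\Lambda_{p,q}(A,B)=(A+B)/(d(x\|p)+d(x\|q))$ for some $x\in[q,p]$. The denominator lies between $\Delta^2$ and $d(q\|p)+d(p\|q)$. With \eqref{eq:TR}, this gives $LT_\R\le\Gamma_\R\le LT_\R/(c(1-C))$. In particular, $1/\Delta_\R=O(\sqrt{\Gamma_\R/L})$.

Monotonicity gives $\Gamma_\R\le\Gamma_\R^{\cor}$. Homogeneity and the choice $\omega=1/2$ give $\Gamma_\R^{\cor}\le2\Gamma_\R$. Moreover, the values in \eqref{eq:abcor} exceed those in \eqref{eq:ab} with $\omega=1/2$ by at most $\sqrt D$. At the values in \eqref{eq:abcor}, $\varphi$ vanishes when $\rho^2=\Lambda_{p,q}(\ln k+D,\ln\ell+D)$. So Lemma~\ref{lm:perturb}(i) with $u=\sqrt D\ge1$ gives
\[
\sqrt{\Gamma_\R^{\cor}}\le\sqrt{\Gamma_\R}+O(\sqrt D/\Delta_\R)=\big(1+O(\sqrt{D/L})\big)\sqrt{\Gamma_\R}.
\]

Finally, Lemma~\ref{lm:stable} and the two lower bounds show that $\sqrt{T_\R^*(\delta)}$ and $\sqrt{T_\R^{\cor}(\delta)}$ are within $O(1/\Delta_\R)$ of $\sqrt{\Gamma_\R}$ and $\sqrt{\Gamma_\R^{\cor}}$, respectively. Squaring completes the proof. \qed

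\section{Proof of Corollary~\ref{cor:sparse}}\label{app:sparse}

Implied constants may now depend on $k,\delta,p,q$. Let $a=\max_{i\in W}(-Z_i)$ and $b=\max_{j\notin W}Z_j$. Put $M=\ln n-\frac12\ln\ln n$ and $X=b_+^2/2-M$. For $y\ge0$,
\[
\prob{b>y}\le\ell\Phi(-y),\qquad\prob{b\le y}\le e^{-\ell\Phi(-y)},\qquad\Phi(-y)\asymp\frac{e^{-y^2/2}}{1+y}.
\]
These give $\prob{|X|>r}=O(e^{-r})$, uniformly in $n$.

The function $\chi(y)=-\zeta_p(\xi_q(\sqrt{2y}))$ is smooth near $y=I$, with $\chi(I)=0$ and $\chi'(I)=-1/\sigma$. Let
\[
t_0=M/I+z\sigma\sqrt M/I^{3/2},\qquad t=t_0+u,\qquad|u|\le\ln\ln n .
\]
Suppose $|X|\le\sqrt t$, which fails with probability $O(1/t)$. Then $g(t)>0$ is equivalent to
\[
a<\sqrt t\,\chi\Big(\frac{M+X}t\Big)=\frac{tI-M-X}{\sigma\sqrt t}+O(t^{-1/2})=z+\frac{uI-X+O(1)}{\sigma\sqrt t}.
\]
The variable $a$ is independent of $X$ and has the Lipschitz distribution function $\Phi^k$. Since $\mathbb E|X|=O(1)$, it follows that, uniformly in $u$,
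\[
Q(t)=\Phi\Big(z+\frac{uI}{\sigma\sqrt t}\Big)^k+O(t^{-1/2}).
\]
We have $\Phi(z)^k=1-\delta$, and $\Phi^k$ has positive derivative at $z$. So for a large constant $u$ and all large $n$,
\[
Q(t_0-u)<1-\delta<Q(\lceil t_0+u\rceil).
\]
The first inequality gives $\Theta(\p_{p,q},\delta)\ge t_0-u$. The second, with \eqref{eq:couple} and Lemma~\ref{lm:margin}, gives $\Theta(\p_{p,q},\delta)\le t_0+O(1)$. Since $\sqrt M=\sqrt{\ln n}+o(1)$, both assertions follow from Theorem~\ref{thm:additive}. \qed

\section{Proofs of Lemma~\ref{lm:track} and Theorem~\ref{thm:circuit}}\label{app:circuit}

\begin{proof}[Proof of Lemma~\ref{lm:track}]
Let $\theta_t$ be the number of spikes of $h_0$ up to time $t$. Let $Y_t$ be the $(k+1)$-st largest of the counts $N_i(t)$, with $Y_t=0$ for $t\le0$. Then $Y_t-Y_{t-1}\in\{0,1\}$.

For $0\le t\le m$, the neuron $h_i$ spikes at time $t+1$ exactly when $N_i(t)>\theta_t$. So $h_0$ spikes at time $t+2$ exactly when $Y_t>\theta_t$. That is,
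\[
\theta_0=\theta_1=0,\qquad\theta_{t+2}=\theta_{t+1}+\mathbf 1\{Y_t>\theta_t\}.
\]
We show by induction that $Y_{t-2}\le\theta_t\le Y_{t-2}+1$ for $0\le t\le m$. This holds for $t=0,1$. For the step to $t+2$ there are two cases.
\begin{itemize}
\item If $Y_t>\theta_t$, then $\theta_{t+2}=\theta_{t+1}+1\ge Y_{t-1}+1\ge Y_t$, and $\theta_{t+2}\le\theta_t+2\le Y_t+1$.
\item If $Y_t\le\theta_t$, then $\theta_{t+2}=\theta_{t+1}\le Y_{t-1}+1\le Y_t+1$, and $\theta_{t+2}\ge\theta_t\ge Y_t$.
\end{itemize}
Consequently $Y_t-2\le\theta_t\le Y_t+1$.

The output $v_i$ spikes at time $t+1$ exactly when $N_i(t)\ge\theta_t+3$. This requires $N_i(t)>Y_t$, which holds for at most $k$ indices. It is guaranteed by $N_i(t)\ge Y_t+4$. If $G_t\ge4$, then $Y_t$ is the largest count of a loser, so all winners spike and no loser does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Part (1) follows from Lemma~\ref{lm:track} and the last statement of Theorem~\ref{thm:additive}. Part (2) follows from Lemmas~\ref{lm:track} and~\ref{lm:stable}.

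For part (3), $o_2$ spikes exactly at the times $t\ge T+1$, and $o_3$ exactly at the times $t\ge T+2$. The charge of the new output is therefore
\[
V_t(v_i)=2S_t(v_i)+S_t(v_i')+\mathbf 1\{t=T+1\}.
\]
Since its bias is $2$, induction on $t$ shows that $S_t(v_i)=0$ for $t\le T+1$, and that $S_t(v_i)=S_{T+1}(v_i')$ for all $t\ge T+2$. The claim now follows from part (1) or part (2) with $m=T$.
\end{proof}

\end{document}
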